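# Unsafe Probabilities Can Be Uncomputable, but Risk Contours Converge at a Universal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a polynomial diffusion reaches a semialgebraic unsafe set within a finite horizon can be bounded from above by a convergent Moment-Sum-of-Squares hierarchy. This paper asks whether one can know when to stop that hierarchy. For the worst case over an initial set, one cannot. The worst-case probabilities of problems with rational data are exactly the upper semicomputable numbers in $[0,1]$, and on one fixed problem the hierarchy converges more slowly than every computable rate. For risk contours the answer is different. Their $L_1$ error at order $k$ is $O(1/\log k)$ for every polynomial diffusion, with no ellipticity or boundary regularity. Planar Brownian motion shows that this rate is sharp.

## 1 Introduction

A stochastic barrier function certifies an upper bound on the probability that a trajectory enters an unsafe set $X_u$ [2]. Miller, Tacchi, Henrion and Sznaier [1] optimize over such functions with two Sum-of-Squares (SOS) hierarchies. The first converges to the worst-case probability over an initial set $X_0$. The second produces *risk contours*, which are polynomial majorants of the probability as a function of the initial point, converging in $L_1$. Neither hierarchy reports how far its current bound is from the limit.

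Convergence is better understood for regular problems. Xue [3] proves completeness of finite-horizon SOS certificates under uniform ellipticity and a smooth boundary. Polynomial rates are known for exit location under similar hypotheses [4, 5], and for static polynomial optimization in general [6, 7, 8]. The setting of [1], including its examples, allows degenerate noise and sets with corners.

This paper asks which real numbers occur as unsafe probabilities in that setting, and what this implies for the two hierarchies. Its contributions are:

1. The worst-case probabilities of rational instances are exactly the upper semicomputable numbers in $[0,1]$. All of them arise from one Stochastic Differential Equation (SDE) with quadratic drift and scalar additive noise.
2. The worst-case hierarchy has no computable rate, even on a fixed instance. No algorithm distinguishes probability $0$ from probability $1$.
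3. Risk contours always converge at rate $O(1/\log k)$, and this is optimal.

The lower bounds hold for all polynomial barrier functions of the given degree, so no improved Positivstellensatz can remove them.

Two lines of prior work are closest. The first is the rate analysis of Schlosser, Tacchi and Lazarev [4]. Appendix A follows their scheme of approximating, perturbing and applying an effective Positivstellensatz. Here the probability may be discontinuous in the initial point, and regularity is replaced by an estimate on paths that nearly graze a boundary. Avoidance of small sets by deterministic flows goes back to Aizenman [13].

The second line transfers Hilbert's tenth problem to analysis. Richardson [10] forces near-integrality with a dominating polynomial weight, Adler [11] defines integers by boundary value problems, and Hatami and Norine [12] find integers inside a set of realizable graph densities. Appendix B borrows these ideas. Polynomial differential equations are also known to simulate Turing machines over unbounded time [9]. Here the horizon and the state set are compact, and the unbounded search takes place across the time scales of one Brownian path.

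Section 2 collects preliminaries. Section 3 poses the problem and its semidefinite programs. Section 4 treats worst-case probabilities, and Section 5 treats risk contours. Section 6 gives the extremal example, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The set $\mathbb N$ contains $0$, and $a..b$ denotes an integer range. The closed $\delta$-neighborhood of a set $A$ is $A^\delta$. The letter $C$ denotes positive constants that depend only on the instance and may change from line to line.

### 2.2 Stochastic Processes

An Itô SDE on $\mathbb R^n$ and its generator are
$$dx=f(t,x)\,dt+g(t,x)\,dW,\qquad \mathcal Lv=\partial_tv+f\cdot\nabla v+\tfrac12\operatorname{tr}(g^T\nabla^2v\,g).\tag{1}$$

Suppose that $f,g$ are smooth and supported in the interior of a closed ball $B$. Then (1) generates a flow of diffeomorphisms $\phi_t$ that preserves $B$. Its spatial derivatives have moments of all orders, and so does
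$$H=1+\sup_{t\le T+1,\ x\in B}\big(|\nabla\phi_t(x)|+|\nabla^2\phi_t(x)|+|(\nabla\phi_t(x))^{-1}|\big)\tag{2}$$
[14, Ch. 4]. Eighth-moment bounds and a union bound give, for $h\le1$ and uniformly in the initial condition,
$$\operatorname{Prob}\big[\,|x(s)-x(s')|>\rho\ \text{ for some } s,s'\le T \text{ with } |s-s'|\le h\,\big]\le Ch^3/\rho^8.\tag{3}$$

### 2.3 Sum-of-Squares Methods

For $\mathbb K=\{g_i\ge0,\ i\in1..N\}$, the cone $\Sigma[\mathbb K]_{\le2k}$ consists of the polynomials $\sigma_0+\sum_i\sigma_ig_i$ with SOS multipliers and all terms of degree at most $2k$. The set $\mathbb K$ is *Archimedean* if some $R-|x|^2$ has such a representation. The following theorem is used in rescaled form, with a dummy variable added if $n=1$.

**Theorem 2.1** (Baldi–Mourrain [6, Thm. 1.7]). *For Archimedean $\mathbb K$ there are a cube $Q\supseteq\mathbb K$ and a constant $A$ with the following property. If $\deg p\le d$ and $\min_{\mathbb K}p\ge\epsilon\max_Q|p|>0$, where $d\ge1$, then $p\in\Sigma[\mathbb K]_{\le2k}$ for all $k\ge A(d/\epsilon)^A$.*

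### 2.4 Computability

A real number $\alpha$ is *upper semicomputable* if a program can enumerate the rationals greater than $\alpha$. It is *computable* if $-\alpha$ also has this property.

Chaitin's constant $\Omega\in(0,1)$ is Martin-Löf random, and $1-\Omega$ is upper semicomputable. Randomness implies that $1-\Omega$ lies in only finitely many members of any computable sequence of rational intervals with finite total length [16, Ch. 6].

**Theorem 2.2** (Matiyasevich; see Jones [15]). *For every computably enumerable $\mathcal S\subseteq\mathbb N^r$ there is an integer polynomial $D$ in $r+9$ variables such that $a\in\mathcal S$ if and only if $D(a,\cdot)$ has a zero in $\mathbb N^9$.*

The case $r>1$ follows from $r=1$ through the injective pairing $(a_1+a_2)^2+a_1$.

## 3 Unsafety Problem and Semidefinite Programs

### 3.1 Problem Statement

Let $X_0,X_u\subseteq X\subset\mathbb R^n$. The unsafe paths form the set
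$$E=\{\omega\in C([0,T],\mathbb R^n):\ \exists t\le T,\ \omega(t)\in X_u,\ \omega([0,t])\subseteq X\}.$$
Let $P(x_0)$ be the probability of $E$ when $x(0)=x_0$. The worst-case and averaged probabilities are
$$P^*(X_0)=\sup_{x_0\in X_0}P(x_0),\qquad P^*(\mu_0)=\int_XP\,d\mu_0,$$
where $\mu_0$ is a probability measure on $X$. Replacing $(X,X_u)$ by $(X^\delta,X_u^\delta)$ defines $E_\delta$ and $P_\delta$.

**Remark 1.** Trajectories stop when they leave $X$, as in Assumption A3 of [1]. The problem statement of [1] instead uses the hitting time of $\partial X$. The two rules differ on paths that touch $\partial X$ without leaving $X$. Corollary 3.2 shows that the hierarchies compute the value under the first rule.

### 3.2 Assumptions

The following hold throughout:

- **A1.** The coefficients $f,g$ are polynomial and $0<T<\infty$.
- **A2.** The sets $X_0,X_u,X$ are nonempty Archimedean basic semialgebraic sets.

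An instance is *rational* if $T$ and all polynomial coefficients are rational.

In the proofs, $f$ and $g$ are multiplied by a smooth cutoff equal to $1$ on $X^1$, so that Section 2.2 applies. This changes neither $\mathcal L$ on $X$ nor $P_\delta$ for $0\le\delta\le1/2$.

### 3.3 Semidefinite Programs

As in [1], a *certificate of order $k$* is a polynomial $v(t,x)$ with
$$v\in\Sigma[[0,T]\times X]_{\le2k},\quad v-1\in\Sigma[[0,T]\times X_u]_{\le2k},\quad-\mathcal Lv\in\Sigma[[0,T]\times X]_{\le2\tilde k}.$$
Here $\tilde k=\lceil\max_{\deg v\le2k}\deg(\mathcal Lv)/2\rceil\ge k$. The two hierarchies take infima over these certificates:
$$d_k^*(X_0)=\inf\{\gamma:\ \gamma-v(0,\cdot)\in\Sigma[X_0]_{\le2k}\},\qquad d_k^*(\mu_0)=\inf\int_Xv(0,x)\,d\mu_0(x).$$
Both sequences are nonincreasing.

**Proposition 3.1.** *Every certificate satisfies $v(0,\cdot)\ge P$ on $X$. There is a constant $A$ such that, for all small $\delta>0$ and all $k\ge\delta^{-A}$,*
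$$d_k^*(X_0)\le\sup_{X_0}P_\delta+\delta,\qquad d_k^*(\mu_0)\le\int_XP_\delta\,d\mu_0+\delta.$$

*Proof.* See Appendix A. ∎

This recovers the convergence statement of [1] with the stopping rule made explicit.

**Corollary 3.2.** *The values $d_k^*(X_0)$ and $d_k^*(\mu_0)$ decrease to $P^*(X_0)$ and $P^*(\mu_0)$. For a rational instance, $d_k^*(X_0)$ is computable uniformly in $k$, and $P^*(X_0)$ is upper semicomputable.*

*Proof.* The sets $E_\delta$ are closed and decrease to $E$. Hence the functions $P_\delta$ are upper semicontinuous and decrease to $P$. Their maxima over the compact set $X_0$ converge, and so do their integrals. For rational $r$, the statement $d_k^*(X_0)<r$ is a first-order sentence over the reals, which Tarski's algorithm decides. ∎

## 4 Worst-Case Probabilities

This section shows that upper semicomputability is the only restriction on $P^*(X_0)$.

### 4.1 A Fixed System

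Consider a chain of integrators driven by scalar noise, together with accumulated energies $z_j$, a clock $c$, and a constant state $\theta$:
$$\begin{aligned}dx_1&=dW,& dx_{j+1}&=x_j\,dt\quad(j\in1..36),\\ dc&=dt,\quad d\theta=0,& dz_j&=x_j^2\,dt\quad(j\in12..36).\end{aligned}\tag{4}$$
The state is $\mathbf x=(c,\theta,x,z)\in\mathbb R^{64}$. Write $o_\theta=(0,\theta,0,0)$.

**Lemma 4.1.** *Let $\beta\in[0,1]$ be upper semicomputable. There is a polynomial $F\in\mathbb Z[\mathbf x]$, vanishing on $\{c=0\}$, such that for $\theta\in[0,1]$ the solution of (4) from $o_\theta$ satisfies:*

1. *If $\theta\le\beta$, then $F(\mathbf x(t))>0$ for every $t>0$.*
2. *If $\theta>\beta$, then almost surely $F(\mathbf x(t))<0$ at arbitrarily small times $t>0$.*

*The polynomial $F$ can be computed from a program that enumerates the rationals above $\beta$.*

*Proof.* See Appendix B. ∎

The energies measure how closely the path imitates a bank of oscillators that all return to rest. Close imitation forces integer frequency ratios, and $F$ tests these integers against a Diophantine equation. A Brownian path tries every such imitation near time $0$.

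### 4.2 Characterization

**Theorem 4.2.** *A number $\alpha\in[0,1]$ equals $P^*(X_0)$ for some rational instance if and only if it is upper semicomputable. The dynamics can always be taken to be (4).*

*Proof.* Necessity is Corollary 3.2. The values $0$ and $1$ are obtained in Theorem 4.4, so let $\alpha\in(0,1)$. The function
$$\Phi(s)=\operatorname{Prob}\Big[\max_{[0,1]}W^2\ge s\Big]=1-\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2/(8s)}$$
is a computable decreasing bijection from $(0,\infty)$ to $(0,1)$. Choose a rational $T$ such that $\beta=2-T\Phi^{-1}(\alpha)$ lies in $(0,1)$. A rational $r\in[0,1]$ exceeds $\beta$ exactly when $\Phi((2-r)/T)>\alpha$. Thus $\beta$ is upper semicomputable.

Take $F$ from Lemma 4.1. Choose an integer $\varrho$ such that $|\mathbf x(t)|<\varrho$ whenever $\theta\in[0,1]$, $t\le T$ and $|W|\le2$ on $[0,t]$. Set
$$X=\{F\ge0,\ |\mathbf x|^2\le\varrho^2\},\qquad X_u=X\cap\{x_1^2+\theta\ge2\},\qquad X_0=\{o_\theta:0\le\theta\le1\}.$$
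Including the ball constraint in each description ensures A2.

If $\theta>\beta$, the trajectory leaves $X$ immediately, so $P(o_\theta)=0$. If $\theta\le\beta$, it stays in $X$ until time $T$ or until $W^2$ reaches $2-\theta$. In that case $P(o_\theta)=\Phi((2-\theta)/T)$. The supremum is $\Phi((2-\beta)/T)=\alpha$. ∎

**Remark 2.** Here $X_0$ lies on $\partial X$. The contributing trajectories are interior at all positive times up to reaching $X_u$. The value is therefore unchanged if trajectories stop at $\inf\{t>0:\mathbf x(t)\notin\operatorname{int}X\}$.

**Remark 3.** The complexity can be moved from the sets into the dynamics. Adjoin $F(\mathbf x)$ and $x_1^2+\theta$ as two new states, using Itô's formula. Then $X$ and $X_u$ can be taken to be boxes, and $X_0$ remains a segment.

### 4.3 Computational Consequences

**Corollary 4.3.** *There is one rational instance with the following property. For every computable sequence of positive rationals $\epsilon_k\downarrow0$,*
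$$d_k^*(X_0)-P^*(X_0)>\epsilon_k\quad\text{for all large }k.$$
*For this instance, no computable sequence of lower bounds converges to $P^*(X_0)$.*

*Proof.* Apply Theorem 4.2 to $\alpha=1-\Omega$. Convergent computable lower bounds would make $\alpha$ computable, which proves the second claim.

For large $j$, let $k(j)$ be the last index with $\epsilon_{k(j)}>2^{-j-1}$. Compute a rational $r_j$ within $2^{-j}$ of $d^*_{k(j)}(X_0)$. Suppose that $d_k^*(X_0)-\alpha\le\epsilon_k$, and choose $j$ with $2^{-j-1}<\epsilon_k\le2^{-j}$. Then $k\le k(j)$, so $|r_j-\alpha|\le2^{1-j}$. By randomness this happens for only finitely many $j$, and hence for only finitely many $k$. ∎

The same proof applies if the SOS constraints are replaced by pointwise inequalities, since Tarski's algorithm also handles those.

**Theorem 4.4.** *Consider rational instances with dynamics (4), horizon $T=1$, initial set $\{o_1\}$, and $P^*(X_0)\in\{0,1\}$. No algorithm decides which value occurs.*

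*Proof.* Given a Turing machine, let $\beta=0$ if it halts and $\beta=1$ otherwise. The rationals above $\beta$ can be enumerated uniformly in the machine. Construct $X$ as in Theorem 4.2, and take $X_u=X\cap\{c^2+x_1^2\ge1\}$. If the machine halts, then $P(o_1)=0$. Otherwise the trajectory stays in $X$ until it reaches $X_u$, which it does by time $1$. ∎

## 5 Risk Contours

Since certificates dominate $P$, the gap $d_k^*(\mu_0)-P^*(\mu_0)$ is the infimal $L_1(\mu_0)$ error of a risk contour of order $k$. The next estimate controls the average effect of enlarging the sets.

**Proposition 5.1.** *For all small $\delta>0$,*
$$\int_X(P_\delta-P)\,dx\le\frac C{\log(1/\delta)}.$$
*The bound is uniform if the initial time is moved within $[0,T/2]$.*

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *If $\mu_0$ has a bounded density, then for all $k\ge2$,*
$$0\le d_k^*(\mu_0)-P^*(\mu_0)\le\frac C{\log k}.$$
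*If the instance and the moments of $\mu_0$ are also rational, with the moments given by an algorithm, then $P^*(\mu_0)$ is computable.*

*Proof.* Combine Propositions 3.1 and 5.1 with $\delta=k^{-1/A}$. For the last claim, compute $d_k^*(\mu_0)$ by Tarski's algorithm. ∎

**Remark 4.** The density hypothesis cannot be dropped. Let $\mu_0$ be uniform on the segment $X_0$ of Corollary 4.3. Then $P^*(\mu_0)=\int_0^\beta\Phi((2-\theta)/T)\,d\theta$, which is not computable.

The noise can supply the averaging when it has time to act before the boundary is met.

**Corollary 5.3.** *Let $X_0\subset\operatorname{int}X$. Suppose that, from every $x_0\in X_0$, the process killed on leaving $X$ has density at most $Ct^{-N}$ at each time $t\in(0,T]$. Then*
$$d_k^*(X_0)-P^*(X_0)\le C(\log k)^{-1/(N+1)}.$$

*Proof.* If $X_0$ meets $X_u$, both values are $1$. Otherwise $X_0$ has positive distance from $X_u\cup\partial X$. For small $\delta$, the path then stays in $X\setminus X_u^\delta$ until time $t$, except with probability $Ct$. The Markov property and Proposition 5.1 give
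$$P_\delta(x_0)-P(x_0)\le Ct+Ct^{-N}/\log(1/\delta).$$
Take $t=(\log(1/\delta))^{-1/(N+1)}$ and apply Proposition 3.1. ∎

For autonomous systems, the parabolic Hörmander condition on $X$ gives this density bound [17]. This covers the cubic SDE example of [1].

## 6 Example: A Point Obstacle

Take planar Brownian motion with $T=1$, $X=\{|x|^2\le4\}$, $X_u=\{0\}$, and $\mu_0$ uniform on $X$. The state can be read as the relative position of two diffusing particles, and unsafety as collision. Planar Brownian motion does not hit points [20], so $P^*(\mu_0)=0$.

**Theorem 6.1.** *For this instance, $d_k^*(\mu_0)=\Theta(1/\log k)$.*

*Proof.* The upper bound is Theorem 5.2. See Appendix D for the lower bound. ∎

Certifying that this probability is at most $\epsilon$ therefore requires degree exponential in $1/\epsilon$.

## 7 Conclusion

The two hierarchies of [1] use the same certificates but have very different guarantees. Risk contours converge at a sharp universal rate. Worst-case bounds can converge to any upper semicomputable number in $[0,1]$, so they admit no general stopping rule. The uncomputable instances start on $\partial X$, and Corollary 5.3 excludes such behavior for interior starts under Hörmander's condition. Whether interior starts always give computable values remains open, as does the least dimension in which uncomputability occurs.

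## Appendix A: Construction of Certificates

This appendix proves Proposition 3.1.

### A.1 Upper-Bound Property

Stop the process when it enters $X_u$, exits $X$, or reaches time $T$. The stopped path lies in $X$, so $v(t,x(t))$ is a nonnegative supermartingale. Its final value is at least $1$ on $E$. Hence $v(0,\cdot)\ge P$, as in [1, 2].

### A.2 A Smooth Barrier

Choose smooth $\chi,\psi:\mathbb R^n\to[0,1]$ whose derivatives of order $j$ are $O(\delta^{-j})$, such that:

- $\chi=1$ on $X_u^{\delta/2}$ and $\chi=0$ outside $X_u^\delta$;
- $\psi=0$ on $X^{\delta/4}$ and $\psi=1$ outside $X^{\delta/2}$.

Put $\Lambda=\delta^{-5}$. For a trajectory starting at $(t,x)$, define
$$e_s=\exp\Big(-\Lambda\int_t^s(\chi+\psi)(x(r))\,dr\Big),\qquad Y=\int_t^T\Lambda\chi(x(s))e_s\,ds+\chi(x(T))e_T,$$
and let $u(t,x)=\mathbb E[Y]$. Then $0\le Y\le1$. The Feynman–Kac formula requires no ellipticity for smooth data [18, Ch. 2], and gives
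$$\mathcal Lu=\Lambda\psi u-\Lambda\chi(1-u).\tag{5}$$
In particular, $\mathcal Lu\le0$ on $[0,T]\times X$.

Differentiating under the expectation and using $e_s\le1$ bounds the spatial derivatives of $u$ of order $j$ by $O(\delta^{-5-6j})$. Equation (5) then controls the time derivatives, so $\|u\|_{C^3}\le\delta^{-O(1)}$.

Let $h=\delta^4$. By (3), except with probability $C\delta^4$, the path moves by at most $\delta/4$ during every time interval of length $h$. Consider such a path.

If it starts in $X_u$, then $\chi=1$ and $\psi=0$ along it until time $\min(t+h,T)$. Hence $Y\ge1-e^{-1/\delta}$.

Suppose instead that it starts in $X$ at time $0$ and is not in $E_\delta$. If it never meets $X_u^\delta$, then $Y=0$. Otherwise it leaves $X^\delta$ before the first time $\sigma$ at which it meets $X_u^\delta$. It has then spent time at least $h$ where $\psi=1$, so $Y\le e_\sigma\le e^{-1/\delta}$.

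It follows that
$$u\ge1-C\delta^4\ \text{ on }[0,T]\times X_u,\qquad u(0,\cdot)\le P_\delta+C\delta^4\ \text{ on }X.$$

### A.3 An SOS Barrier

Fix a cube large enough for the applications of Theorem 2.1 below. Extend $u$ in time to this cube, increasing its $C^3$ norm by at most a constant factor. Bernstein approximation gives a polynomial $\tilde u$ of degree $\delta^{-O(1)}$ with $\|\tilde u-u\|_{C^2}\le\delta^3$ on the cube. Set
$$v=\tilde u+\delta^2(2+T-t),\qquad\gamma=\sup_{X_0}P_\delta+\delta.$$

For small $\delta$, one has $v(0,\cdot)\le P_\delta+\delta/2$ on $X$. Each of $v$, $v-1$, $-\mathcal Lv$ and $\gamma-v(0,\cdot)$ is at least $\delta^2/2$ on its constraint set. Their degrees and their norms on the cube are $\delta^{-O(1)}$. Theorem 2.1 supplies SOS representations of order $\delta^{-O(1)}$. ∎

## Appendix B: Encoding Integers in a Brownian Path

This appendix proves Lemma 4.1.

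### B.1 The Test Polynomial

Apply Theorem 2.2 to the triples $(e,a_1,a_2)$ such that $a_2\ge1$ and program $e$ outputs the rational $a_1/a_2$. Substituting the program for $\beta$ gives $D\in\mathbb Z[a_1,\dots,a_{11}]$ such that, for $a_1,a_2\in\mathbb N$,
$$\exists\,a_3,\dots,a_{11}\in\mathbb N:\ D(a)=0\quad\Longleftrightarrow\quad a_2\ge1\ \text{ and }\ a_1>\beta a_2.\tag{6}$$
Let $d=\deg D$, let $\|D\|$ be the sum of the absolute values of its coefficients, and put $J=54+d+d\|D\|$.

An *input* is a function $w\in C[0,1]$ with $w(0)=0$. Solve (4) from $x=0$, $z=0$ with $w$ in place of $W$. Write $\xi_j=x_j(1)$ and $\zeta_j=z_j(1)$. Define polynomials in $\xi$ by
$$\nu_i=\xi_{i+1}^2,\qquad\kappa_0=1,\qquad\kappa_i=\kappa_{i-1}+1+\nu_i\qquad(i\in1..11).$$
Put $K=\kappa_{11}\ge12$ and $\lambda_i=\xi_1\kappa_i$ for $i\in0..11$. Let
$$p(s)=\prod_{i=0}^{11}(s^2+\lambda_i^2)=\sum_{l=0}^{12}p_ls^{2l}.$$

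The function $y=x_{36}$ satisfies $y^{(j)}=x_{36-j}$ and $y^{(j)}(0)=0$ for $j\le24$. Define the residual
$$R=\int_0^1\big(p(\partial_s)y-1\big)^2ds+\sum_{j=0}^{23}y^{(j)}(1)^2\ \ge0.$$

The residual is an integer polynomial in $(\xi,\zeta)$. Indeed, expanding the square produces the integrals $\int_0^1x_i=\xi_{i+1}$ and $\int_0^1x_ix_j$, with $i\le j$ even and in $12..36$. Repeated use of
$$\int_0^1x_ix_j=\xi_{i+1}\xi_j-\int_0^1x_{i+1}x_{j-1}$$
reduces the latter to boundary terms and $\pm\zeta_{(i+j)/2}$.

The test polynomial is
$$G(\theta,\xi,\zeta)=(\xi_1-6)^2+(\theta\nu_2-\nu_1-2)^2+4D(\nu)^2+K^{2J}R-1.$$

### B.2 If Some Input Gives $G\le0$, Then $\theta>\beta$

Each of the four nonnegative terms is at most $1$. Therefore
$$5\le\xi_1\le7,\qquad\theta\nu_2-\nu_1\ge1,\qquad|D(\nu)|\le\tfrac12,\qquad R\le K^{-2J}.$$

Fix $\lambda=\lambda_i\in[5,7K]$. Since $p(\mathrm i\lambda)=0$, integration by parts gives
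$$\int_0^1e^{-\mathrm i\lambda s}\,p(\partial_s)y\,ds=e^{-\mathrm i\lambda}\sum_{l}p_l\sum_{j<2l}(\mathrm i\lambda)^{2l-1-j}y^{(j)}(1).$$
The coefficients $p_l$ are nonnegative, so the right side has modulus at most $24\,p(\lambda)K^{-J}$. Also $p(\lambda)\le(98K^2)^{12}\le K^{48}$. The left side differs from $\int_0^1e^{-\mathrm i\lambda s}ds$ by at most $\sqrt R\le K^{-J}$. Hence
$$\frac{2|\sin(\lambda/2)|}\lambda\le K^{50-J},\qquad\operatorname{dist}(\lambda,2\pi\mathbb Z)\le\pi|\sin(\lambda/2)|\le K^{52-J}.$$

Choose integers $m_i$ with $|\lambda_i-2\pi m_i|\le K^{52-J}$. Since $\lambda_0\in[5,7]$, necessarily $m_0=1$. Then
$$2\pi|\kappa_i-m_i|\le\kappa_i|2\pi-\lambda_0|+|\lambda_i-2\pi m_i|\le(K+1)K^{52-J}.$$
The integers $a_i=m_i-m_{i-1}-1$ thus satisfy $|a_i-\nu_i|\le K^{53-J}\le1/12$. Since $0\le\nu_i\le K-12$, they lie in $\mathbb N\cap[0,K]$.

The mean value theorem and the choice of $J$ give
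$$|D(a)-D(\nu)|\le d\|D\|K^{d+53-J}\le1/12.$$
So the integer $D(a)$ is zero. By (6), $a_2\ge1$ and $a_1>\beta a_2$. On the other hand, $\theta a_2-a_1\ge1-1/6>0$. Hence $\theta>\beta$.

### B.3 If $\theta>\beta$, Then Some Input Gives $G<0$

Choose $a_2\in\mathbb N$ with $(\theta-\beta)a_2>3$, and let $a_1$ be an integer nearest to $\theta a_2-2$. Then $a_1>\beta a_2$, so (6) extends this pair to a zero $a\in\mathbb N^{11}$ of $D$.

Prescribe $\xi_1=2\pi$ and $\xi_{i+1}=\sqrt{a_i}$ for $i\in1..11$. The $\lambda_i$ are then distinct positive multiples of $2\pi$. Every solution of $p(\partial_s)y=1$ is therefore $1$-periodic. Let $y_*$ be the solution whose derivatives of orders $0..23$ vanish at $0$. They also vanish at $1$.

Choose smooth functions $h_r\to y_*^{(24)}$ in $L_2[0,1]$ that vanish near $0$ and satisfy $h_r^{(12-j)}(1)=\xi_j$ for $j\in1..12$. These exist because the conditions can be met by bounded modifications on shrinking neighborhoods of the endpoints.

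The input $w_r=h_r^{(11)}$ gives $x_{12}=h_r$ and the prescribed values of $\xi_1,\dots,\xi_{12}$. The corresponding $y$ converges to $y_*$ in $C^{23}$, and its derivative of order $24$ converges in $L_2$. Thus $R\to0$ while $K$ stays fixed, and
$$\lim_{r\to\infty}G\le(2\pi-6)^2+\tfrac14-1<0.$$

### B.4 Scaling and the Zero-One Law

Let $\tilde G=G(\theta,\xi,\zeta)\,G(\theta,-\xi,\zeta)$. The second factor is the value of $G$ for the input $-w$.

If $\theta\le\beta$, then $\tilde G>0$ for every input, by B.2. If $\theta>\beta$, take the input from B.3. Its second factor is positive because $-\xi_1\notin[5,7]$, so $\tilde G<0$. By continuity, $\tilde G<0$ on a nonempty open set of inputs. This set has Wiener measure $\rho>0$.

Every monomial of $\tilde G$ has even total degree in $\xi$. The substitution
$$\xi_j=c^{1/2-j}x_j,\qquad\zeta_j=c^{-2j}z_j$$
therefore produces only integer powers of $c$. Multiplying by a large power $c^N$ gives an integer polynomial $F$ that vanishes at $c=0$. Every step in the construction of $F$ is effective.

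For $t>0$, the value $F(\mathbf x(t))$ is $t^N$ times the value of $\tilde G$ for the input $s\mapsto t^{-1/2}W(ts)$. This proves part 1.

For part 2, Brownian scaling shows that the events $\{F(\mathbf x(1/j))<0\}$ all have probability $\rho$. Infinitely many of them occur with probability at least $\rho$. That event belongs to the germ $\sigma$-field at time $0$, so Blumenthal's law gives it probability $1$. ∎

## Appendix C: Stability Under Enlargement

This appendix proves Proposition 5.1. It uses only bounds on the coefficients and their derivatives, which gives the uniformity in the initial time.

Let $\mathbb M$ be the product of Lebesgue measure on initial points in $B$ with Wiener measure. By (2) and a change of variables,
$$\mathbb M[x(t)\in A]\le\mathbb E[H^n]\operatorname{vol}(A)\qquad(t\le T+1).\tag{7}$$

### C.1 Good Paths

Let $q_1,\dots,q_r$ be the distinct irreducible factors, up to scalars, of the nonzero polynomials defining $X$ and $X_u$. Membership in these sets depends only on the *sign vector* $(\operatorname{sign}q_j)_j$. The product $q=\prod_jq_j$ is squarefree. Hence
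$$S=\{x\in B:\ q(x)=0,\ \nabla q(x)=0\}$$
is empty or has dimension at most $n-2$.

Łojasiewicz's inequality gives $\operatorname{dist}(x,S)^\ell\le C(|q|+|\nabla q|)$ on $B$ for some $\ell\ge1$. If $S$ is empty, read the distance as $1$. Put
$$\eta=\delta^{1/10},\qquad\epsilon=\eta^{1/(\ell+1)}.$$

If two factors have modulus at most $\eta$ at a point, then $|q|+|\nabla q|\le C\eta$ there. The same holds if one factor and its gradient both have modulus at most $\eta$. For small $\delta$, every $x\in B$ with $\operatorname{dist}(x,S)>\epsilon$ therefore satisfies:
$$\text{at most one }j\text{ has }|q_j(x)|\le\eta,\text{ and that }j\text{ has }|\nabla q_j(x)|>\eta.\tag{8}$$

Divide $[0,T]$ into $\lceil\eta^{-4}\rceil$ equal closed intervals. A path is *good* if:

- **G1.** It stays at distance greater than $\epsilon$ from $S$.
- **G2.** On each interval, each $q_j$ oscillates along it by at most $\eta/2$.
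- **G3.** On each interval, the minimum and maximum of each $q_j$ along it lie outside $[-\eta^8,\eta^8]$.

**Lemma C.1.** *For small $\delta$, every good path $\omega\in E_\delta$ that starts in $X$ belongs to $E$.*

*Proof.* Call $j$ *active* on an interval $I$ if $|q_j\circ\omega|\le\eta^8$ somewhere on $I$. By G2 and (8), at most one index is active. By G3, an active factor takes values above $\eta^8$ and below $-\eta^8$. Since $\delta=\eta^{10}$, each inactive factor has constant sign on the $\delta$-neighborhood of $\omega(I)$. Two facts follow.

(a) *If $\omega(I)$ meets $X_u^\delta$, then it meets $X_u$.* Indeed, every sign vector occurring within distance $\delta$ of $\omega(I)$ occurs on $\omega(I)$.

(b) *If $\omega(I)\subseteq X^\delta$, then $\omega(I)\subseteq X$.* Otherwise, since $X$ is closed, there is $y\notin X$ within $\delta$ of $\omega(I)$ with $q(y)\ne0$. The sign vector of $y$ occurs at a point of $\omega(I)$ where all $|q_j|>\eta^8$. The closed $\delta$-ball about that point has the same sign vector and so misses $X$, a contradiction.

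Let $I=[s,s']$ contain a time that witnesses $\omega\in E_\delta$. Applying (b) to the earlier intervals gives $\omega([0,s])\subseteq X$. By (a), $\omega(t)\in X_u$ for some $t\in I$. If no index is active on $I$, the sign vector is constant there, so $\omega(s)\in X_u$.

Suppose that $j$ is active. The sign vector is constant from $t$ until the nearest zero of $q_j\circ\omega$ in $I$. Since $X_u$ is closed, the path is in $X_u$ at that zero. All zeros in $I$ have the same sign vector, so the path is also in $X_u$ at the first one. Before that zero it has the sign vector of $\omega(s)\in X$. Hence $\omega\in E$. ∎

It remains to bound the measure of the paths that are not good. By (3), G2 fails on a set of $\mathbb M$-measure at most $C\eta^4$.

### C.2 Approaching the Singular Set

**Lemma C.2.** $\mathbb M[\text{G1 fails}]\le C/\log(1/\epsilon)$.

*Proof.* Assume that $S$ is nonempty. By the Yomdin–Gromov lemma [19], $S$ is covered by the images of finitely many maps $(0,1)^{n-2}\to\mathbb R^n$ with bounded first and second derivatives. Divide their domains into cubes of side at most $\sqrt\epsilon$. Taylor's formula then covers $S^\epsilon$ by $O(\epsilon^{-(n-2)/2})$ plates
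$$\Pi=\{x:\ |x-a|\le C_0\sqrt\epsilon,\ \ |\mathsf p(x-a)|\le C_0\epsilon\},$$
where $\mathsf p$ is an orthogonal projection of rank two. Let $\Pi'$ be the same plate with $C_0+2$ in place of $C_0$. Its volume is at most $C\epsilon^{(n-2)/2+2}$.

Start at $z\in\Pi$ at a time $s\le T$, and let $\epsilon^2\le\tau\le\epsilon^{3/2}$. Write
$$x(s+\tau)=z+Z+Z',\qquad Z=g(s,z)\big(W(s+\tau)-W(s)\big).$$
Since $f$ is bounded and $g$ is Lipschitz, $\mathbb E|Z'|^4\le C\tau^4$.

The vector $\mathsf pZ$ is a centered planar Gaussian, possibly degenerate, with covariance at most $C\tau I$. Therefore $\operatorname{Prob}[|\mathsf pZ|\le\epsilon]\ge\epsilon^2/(C\tau)$. Each of the events $|Z'|>\epsilon$ and $|Z|>\sqrt\epsilon$ has probability at most $C(\tau/\epsilon)^4\le C\epsilon^2$. Since $\epsilon^2/\tau\ge\sqrt\epsilon$, for small $\epsilon$ this gives
$$\operatorname{Prob}[x(s+\tau)\in\Pi']\ge\epsilon^2/(C\tau).$$

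Integrate over $\tau$. The strong Markov property at the hitting time of $\Pi$, together with (7), yields
$$\mathbb M[\text{hit }\Pi\text{ by time }T]\cdot\frac{\epsilon^2\log(1/\epsilon)}C\le\int_0^{T+1}\mathbb M[x(t)\in\Pi']\,dt\le C\epsilon^{(n-2)/2+2}.$$
Summing over the plates proves the lemma. ∎

### C.3 Grazing a Smooth Boundary

**Lemma C.3.** $\mathbb M[\text{G1 holds and G3 fails}]\le C\eta^2$.

*Proof.* Fix the noise, an interval $I$ and an index $j$. Let $m(x)=\min_{t\in I}q_j(\phi_t(x))$. By (2), $m$ is $CH$-Lipschitz on $B$, and $m-CH^2|x|^2$ is concave. On any chord of $B$, the derivative $m'$ thus has supremum norm and total variation at most $CH^2$.

Let $\bar m$ be $m$ truncated to $[-\eta^8,\eta^8]$. Integration by parts along the chord gives
$$\int_{\{|m|\le\eta^8\}}(m')^2=\int\bar m'\,m'\le C\eta^8H^2.$$
Integrating over parallel chords and summing over coordinate directions gives
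$$\int_{B\cap\{|m|\le\eta^8\}}|\nabla m|^2\,dx\le C\eta^8H^2.$$

At an interior point where $m$ is differentiable, any minimizing time $t$ satisfies $\nabla m=(\nabla\phi_t)^T\nabla q_j(\phi_t)$. If G1 holds and $|m|\le\eta^8$, then (8) gives $|\nabla m|\ge\eta/H$. These initial points therefore have volume at most $C\eta^6H^4$.

The same argument applies to $-q_j$. Take expectations, and sum over the indices and the $O(\eta^{-4})$ intervals. ∎

Combining the three lemmas gives
$$\int_X(P_\delta-P)\,dx\le\frac C{\log(1/\epsilon)}+C\eta^2\le\frac C{\log(1/\delta)}.\qquad∎$$

## Appendix D: Lower Bound for the Point Obstacle

Let $v$ be a certificate of order $k\ge2$ for the instance of Section 6. Only its degree and its pointwise inequalities will be used.

### D.1 A Gradient Estimate

Fix $t\le1/2$ and $|x|\le1$. For $0<\sigma\le1/2$, the disk of radius $2\sigma$ about $x$ lies in $X$. Stop the process on leaving this disk or after time $\sigma^2$. Brownian scaling and positivity of the Dirichlet heat kernel give
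$$\int_{|z|\le1}v(t+\sigma^2,x+\sigma z)\,dz\le Cv(t,x).$$
By symmetry and continuity, this holds for all $|\sigma|\le1/2$.

Since $v\ge0$, the univariate polynomial
$$\varphi(\sigma)=\int_{|z|\le1}z_i\,v(t+\sigma^2,x+\sigma z)\,dz$$
has modulus at most $Cv(t,x)$ on $[-1/2,1/2]$. Its degree is at most $4k$, and $\varphi'(0)=\frac\pi4\partial_{x_i}v(t,x)$. Bernstein's inequality $|\varphi'(0)|\le8k\max_{|\sigma|\le1/2}|\varphi|$ therefore yields
$$|\nabla v(t,x)|\le Ck\,v(t,x).$$

Because $v(t,0)\ge1$, Gronwall's inequality shows that $v(t,x)\ge1/C$ whenever $t\le1/2$ and $x$ lies in the disk $B_k=\{|x|\le1/k\}$.

### D.2 Hitting the Small Disk

Start from $|x|\le1$. Let $\rho$ be the probability of reaching $B_k$ by time $1/2$ and before leaving $X$. The following occupation-time comparison is classical; see [20].

The expected time spent in $B_k$ during $[1/4,1/2]$, before leaving $X$, is at least $1/(Ck^2)$. By the strong Markov property, it is at most
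$$\rho\int_0^{1/2}\min\Big(1,\frac1{2k^2s}\Big)ds\le C\rho\,\frac{\log k}{k^2}.$$
Thus $\rho\ge1/(C\log k)$.

Optional stopping and D.1 now give $v(0,x)\ge1/(C\log k)$ on the unit disk. That disk has $\mu_0$-measure $1/4$, and $v\ge0$ on $X$. Hence $d_k^*(\mu_0)\ge1/(C\log k)$. ∎
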